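# Minimax Estimation of Low-rank Direct Effects under Sparse Spatial Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Unit-level treatment effects are hard to estimate when treatments spill over to unknown locations. We study the low-rank and sparse model of Zhang, Yang & Yao (2026). It has $N=RC$ units on a grid, each observed $n$ times, a direct effect matrix of rank $v$, and at most $s$ interference neighbors per unit. Their bound on the squared Frobenius error of the direct effects has order $Ns\log N/n$. We reduce it to
$$\frac{v(R+C)}{n}+N\Big(\frac{s\log N}{n}\Big)^2$$
and prove that, in high dimensions, this rate is minimax when the assignment mechanism is unknown. With weakly dependent errors, our estimator requires overlap and a restricted eigenvalue condition. With a well-conditioned sub-Gaussian design, it allows arbitrary spatial and temporal dependence in the errors. The second term persists when the direct effects are known up to one scalar, but it vanishes in Bernoulli experiments. We also determine the order of the weakest interference that a global test can detect.

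**Keywords:** balancing weights, interference, low-rank and sparse model, minimax rate, spatial dependence.

## 1 Introduction

Classical causal inference takes the outcome of a unit to depend on its own treatment alone. Spatial policies rarely behave this way: a subsidy or an emission control in one district changes outcomes in others, and the affected districts are seldom known in advance. We ask how much accuracy in the direct effects is lost to such unknown interference.

Tests for the presence of interference were developed by Aronow (2012) and Athey, Eckles & Imbens (2018). Kandiros et al. (2026) study minimax estimation on a known network, and Wang et al. (2026) study regret under unknown sparse interference. The closest work is Zhang, Yang & Yao (2026), hereafter ZYY. For rank $v$ and noise level $\sigma$, their Theorem 1 gives $\|\hat L-L\|_F^2\lesssim\sigma^2v(R+C)/n$, up to a remainder, when there is no interference. Otherwise it gives
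$$\|\hat L-L\|_F^2+\|\hat S-S\|_F^2\lesssim\sigma^2Ns\log N/n, \tag{1}$$
in which the rank plays no role. Both bounds assume errors that are independent across units. In their Section S2.1, ZYY leave spatial correlation open and identify an operator norm bound as the obstacle.

The relevant regression literature falls into three groups. The first debiases the lasso with approximately balancing weights (Zhang & Zhang 2014, Javanmard & Montanari 2014, Athey, Imbens & Wager 2018). Applied unit by unit, it gives $\sigma^2\{N/n+N(s\log N/n)^2\}$. The same remainder appears in upper bounds for averaged debiased estimators (Lee et al. 2017). The second group gives lower bounds. Cai & Guo (2017) show that $s\log N/n$ is unavoidable for one coefficient in one Gaussian regression when $s\le N^{1/2-\gamma}$. This leaves open whether many units with a common effect can average the remainder away. The third group builds weights sequentially to handle adaptive data (Deshpande et al. 2018, 2023).

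We make three contributions. First, we replace (1), for the direct effects, by the rate in the abstract. Second, we attain this rate under arbitrarily dependent errors, which resolves the problem posed by ZYY for well-conditioned sub-Gaussian designs. The tool is a set of weights built jointly for all units from the polar factor of an imbalance matrix. Third, we prove matching lower bounds. One of them holds for every sparsity up to the order $n/\log N$ and shows that pooling cannot reduce the remainder.

Section 2 states the model and Section 3 the procedures. Section 4 presents the theory, and Section 5 discusses its limits. All proofs are in the Supplementary Material that follows.

## 2 Low-rank and Sparse Model

The grid has $R\ge C$ rows and columns, and its units are numbered $u=1,\dots,N$, with $N\geq4$. Write $\ell=\log N$ and assume $\ell\le n$. In period $i=1,\dots,n$,
$$Y_{iu}=X_{iu}^\top\beta_u+M_{iu}L_u+\sum_{j\ne u}M_{ij}S_{uj}+\varepsilon_{iu}. \tag{2}$$
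Here $M_{iu}\in\{-1,1\}$ is the treatment and $X_{iu}\in[-1,1]^d$ holds the covariates, with $d\ge0$ fixed. The interference vector $S_u$ has $s_u\le s$ nonzero entries.

A vector indexed by units is also viewed as an $R\times C$ matrix. For $q\in[0,1]$, we write $L\in\mathcal B_q(v_q)$ if the $q$th powers of the nonzero singular values of $L$ sum to at most $v_q$. Thus $\mathcal B_0(v)$ consists of the matrices of rank at most $v$.

The vector $Z_i\in[-1,1]^p$ lists the $N$ treatments of period $i$ and then its distinct covariates, so $p\le(d+1)N$. Stacking over periods gives $Z$, $M$, $Y_u$, $X_u$, $M_u$ and $\varepsilon_u$, and $M_{-u}$ is $M$ without column $u$. The norm $\|\cdot\|_\infty$ is the largest absolute entry. A vector $V$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{a^\top V}\le e^{\sigma^2\|a\|_2^2/2}$ for all $a$.

## 3 Estimation and Detection Procedures

### 3.1 Estimation procedure

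**Step 1: pilot.** For each $u$, let $(\hat\beta_u,\check L_u,\hat S_u)$ minimize
$$(2n)^{-1}\|Y_u-X_u\beta_u-M_uL_u-M_{-u}S_u\|_2^2+\lambda_S\|S_u\|_1 .$$

**Step 2: weights.** Let $I_{N,p}=(I_N,0)$, $G_0=0$ and $\eta=\sqrt{\ell/n}$. For $i=1,\dots,n$, put $D_i=\sinh(\eta G_{i-1})$ entrywise. With $\kappa$ from Assumption 2 below, use one of
$$W_i=-\kappa^{-1}\operatorname{sign}(D_iZ_i)\quad\text{(sign rule)},\qquad W_i=-\kappa^{-1}O_iZ_i\quad\text{(polar rule)}.$$
The polar factor $O_i$ is obtained from $D_i$ by replacing its nonzero singular values with one. Then update $G_i=G_{i-1}+W_iZ_i^\top-I_{N,p}$.

Write $w_u=(W_{1u},\dots,W_{nu})^\top$ and call $\mu=\|G_n\|_\infty/n$ the *imbalance*. Both rules use the approachability principle of Blackwell (1956) with the hyperbolic cosine potential of Spencer (1977). The polar rule also makes $\kappa W_i$ a contraction of $Z_i$, which is what controls dependent errors.

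**Step 3: low-rank fit.** Let $\mathcal P_u$ project onto the columns of $X_u$, and put $Q_u=I-\mathcal P_u$. Define
$$g_u=w_u^\top Q_uM_u/n,\qquad b_u=w_u^\top Q_u(Y_u-M_{-u}\hat S_u)/n,$$
$$\hat L=\arg\min_L\ \sum_u\big(g_uL_u^2/2-b_uL_u\big)+\lambda\|L\|_* . \tag{3}$$
We set $\hat L=0$ if some $g_u<1/2$. Otherwise (3) is strongly convex.

### 3.2 Global test and detection

Let $\hat\varepsilon_u$ be the residual from Step 1. For $j\ne u$, define
$$\tilde S_{uj}=\hat S_{uj}+w_j^\top\hat\varepsilon_u/n,\qquad\vartheta(k)=K_3\sigma\big(\sqrt{\ell/n}+k\ell/n\big).$$
We reject $H_0:S=0$ if $\|\tilde S\|_\infty>\vartheta(0)$. The detected set is $\hat{\mathcal J}=\{(u,j):|\tilde S_{uj}|>\vartheta(s)\}$.

## 4 Theoretical Analysis

### 4.1 Estimation error bound

Let $(\mathcal F_i)$ be a filtration to which $(Z_i)$ is adapted. It may include unobserved variables.

**Assumption 1.** The errors are $\varepsilon=e+f$.

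(i) The array $e$ is either *exogenous* or *sequential*. Exogenous means that, given $Z$, the whole array is $\sigma$-sub-Gaussian. Sequential means that $e_i\in\mathbb R^N$ is $\mathcal F_i$-measurable and is $\sigma$-sub-Gaussian given $(\mathcal F_{i-1},Z_i)$.

(ii) The vector $f_i$ is $\mathcal F_{i-1}$-measurable, and $\max_u\sum_if_{iu}^2\le n\sigma^2$ with probability at least $1-N^{-2}$.

**Assumption 2.** Either (A) holds and the sign rule is used, or (B) holds and the polar rule is used.

(A) $f=0$, and $\mathbb E(|a^\top Z_i|\mid\mathcal F_{i-1})\ge\kappa|a_u|$ for all $i$, $a\in\mathbb R^p$ and $u\le N$.

(B) Given $\mathcal F_{i-1}$, each $Z_i$ is $\tau$-sub-Gaussian with covariance at least $\kappa I_p$.

**Assumption 3.** The following event $\mathcal R$ has probability at least $1-\alpha$. For all $u$, $\beta$ and $\delta$ with $\|\delta_{-u}\|_1\le4\sqrt s\,\|\delta_{-u}\|_2$,
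$$\|X_u\beta+M\delta\|_2^2\ge\phi n(\|\beta\|_2^2+\|\delta\|_2^2).$$

The errors of ZYY are exogenous with $f=0$. Condition (A) is overlap. By the triangle inequality, it holds if each treatment probability, given the past and the other coordinates of $Z_i$, lies in $[\kappa/2,1-\kappa/2]$.

Under (B), any error array that is independent of the design and satisfies the mean square bound can serve as $f$, by placing it in $\mathcal F_0$. Its dependence over space and time is unrestricted. Although (B) forces $Z_i$ to be centered, i.i.d. designs can be centered by taking half the difference of consecutive pairs of periods. This also removes intercepts, and Theorem 1 uses only $|M_{iu}|\le1$.

Assumption 3 is the restricted eigenvalue condition (Bickel et al. 2009), in the joint form used in ZYY's proof. It follows from (B) when $n\gtrsim(s+1)\ell$, by Lemma S3.

Below, $K$ and $c$ are positive constants that may change between lines. In upper bounds they depend only on $d,\kappa,\tau,\phi$ and the tuning constants $K_1,K_2,K_3$. The latter are chosen sufficiently large, in this order.

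**Theorem 1.** *Suppose that Assumptions 1–3 hold, $L\in\mathcal B_q(v_q)$ and $n\ge K\ell$. Take $\lambda_S=K_1\sigma\sqrt{\ell/n}$ and $\lambda=K_2\sigma\sqrt{(R+C)/n}$. With probability at least $1-\alpha-6N^{-2}$,*
$$\|\hat L-L\|_F^2\le Kv_q\Big\{\frac{\sigma^2(R+C)}n\Big\}^{1-q/2}+K\frac{\sigma^2\ell^2}{n^2}\sum_u(s_u+\iota)^2 \tag{4}$$
*and $\|\hat S-S\|_F^2\le K\sigma^2(\ell/n)\sum_us_u$. Here $\iota=0$ if $d=0$, or if $e$ is exogenous and $f=0$. Otherwise $\iota=1$.*

*For a deterministic design with $f=0$, Assumption 2 can be replaced by the checkable condition that the sign rule returns $\mu\lesssim\sqrt{\ell/n}$.*

When $S=0$ and the errors are those of ZYY, (4) gives their leading term with no remainder. When $S\ne0$, the benefit of low rank survives. For example, take a square grid with bounded $v$ and $s$, and $n=\sqrt N$. The mean squared error per unit is bounded by order $\ell/n$ in (1), by $1/n$ under unit-wise debiasing, and by $\ell^2/n^2$ in (4).

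### 4.2 Minimax lower bounds

We consider two classes of laws for (2), both with $\operatorname{rank}(L)\le v$ and $\max_us_u\le s$.

- In $\mathcal C_A$, $d=1$ and Assumptions 1, 2(A) and 3 hold with $\kappa=\phi=1/4$ and $\alpha=0.01$.
- In $\mathcal C_B$, $d=0$, the periods are i.i.d., and Assumption 2(B) holds with $\tau=2$ and $\kappa=1/2$. Given the treatments, the errors are independent and $\sigma$-sub-Gaussian, with variances depending only on the unit.

**Theorem 2.** *Let $1\le v\le C$, $s\ge1$ and $n\ge K(s+\ell)\ell$ for a large absolute constant $K$.*

*(a) Fix $\gamma\in(0,1)$. There are $c>0$ and $N_0$, depending only on $\gamma$, such that if $N\ge N_0$ and $n\le N^{1-\gamma}$, then*
$$\inf_{\hat L}\sup_{\mathbb P\in\mathcal C_A}\mathbb P\Big[\|\hat L-L\|_F^2\ge c\sigma^2\Big\{\frac{v(R+C)}n+N\Big(\frac{s\ell}n\Big)^2\Big\}\Big]\ge\frac15 . \tag{5}$$

*(b) If $s^2\le vR$, then (5) holds over $\mathcal C_B$ with an absolute $c$ and with $\ell$ replaced by $\log(1+vR/s^2)$.*

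Hence (4), with $q=0$, is minimax over $\mathcal C_A$ throughout the range in (a), including the logarithmic factor. It is also minimax over $\mathcal C_B$ whenever $s\le(vR)^{1/2-\gamma}$, since $\log(vR)\ge\ell/2$. In that range, arbitrary dependence in the errors leaves the rate unchanged.

The second term in (a) is proved using only two values of $L$, one zero and one constant on a fixed set of rows. The assignment mechanism uses past data to cancel the predictable part of every outcome. Khamaru et al. (2021) also obtain lower bounds, in low dimensions, by letting a regressor follow a running estimate. Part (b) adapts the idea of Cai & Guo (2017) to binary treatments and many units.

The next two results clarify the role of the design. The first shows that a known randomization can remove the second term.

**Proposition 1.** *Let $e$ be sequential and $f=0$. Suppose that, given $\mathcal F_{i-1}$ and the covariates of period $i$, the treatments are independent fair signs. Let $n\ge2(s+1)\ell$ be even, and let the first $n/2$ periods satisfy Assumption 3. Compute the pilot from these periods, and use (3) with*
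$$g_u=1,\qquad b_u=\frac2n\sum_{i>n/2}M_{iu}\Big(Y_{iu}-X_{iu}^\top\hat\beta_u-\sum_{j\ne u}M_{ij}\hat S_{uj}\Big).$$
*Then (4) holds without its second term, with probability at least $1-\alpha-KN^{-2}$.*

**Proposition 2.** *Let $M$ be deterministic, $d=0$, $s\ge\ell$, and let the errors be i.i.d. $\mathrm N(0,\sigma^2)$. Suppose that $M_u=M_{-u}t_u$ with $\|t_u\|_1\le\Gamma$ for every $u$. For any estimator there are a constant matrix $L$ and an $S$ with $\max_us_u\le s$ such that, with probability at least $2/5$,*
$$\|\hat L-L\|_F^2\ge c\,\sigma^2Ns^2/(\Gamma^2n\ell).$$

If $N\ge Kn$, a matrix of fair signs satisfies $MM^\top\succeq(N/2)I_n$ with probability at least $1-2e^{-cN}$ (Vershynin 2018, Theorem 4.6.1). Then $M_{-u}M_{-u}^\top\succeq(N/4)I_n$, and the least-norm $t_u$ gives $\Gamma\le2\sqrt n$. So, for $n\ge Ks\ell$, the second term of (4) is sharp up to $\ell^3$ for almost every fixed design. Here $S$ may depend on $M$, unlike in Proposition 1. Chen et al. (2026) draw a related distinction for sup-norm recovery.

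Now take $n_0\asymp s\ell$ random rows, with $N\ge Kn_0$, and repeat each of them $n/n_0$ times. The event $\mathcal R$ still holds, but the lower bound becomes $c\sigma^2Ns/(n\ell^2)$. Under a restricted eigenvalue condition alone, therefore, (1) can improve only by logarithms. Some further condition such as Assumption 2 is needed.

### 4.3 Power and detection accuracy

**Theorem 3.** *Under the conditions of Theorem 1, the following statements hold together with probability at least $1-\alpha-6N^{-2}$. The test accepts if $S=0$ and rejects if $\|S\|_\infty>2\vartheta(s)$. The set $\hat{\mathcal J}$ has no false positives and contains every pair with $|S_{uj}|>2\vartheta(s)$.*

*Conversely, assume the conditions of Theorem 2(a) and $s\ge2$. Over $\mathcal C_A$, every test of $S=0$ against $\|S\|_\infty\ge c\sigma(\sqrt{\ell/n}+s\ell/n)$ has worst-case error probabilities summing to at least $1/2$.*

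For comparison, Theorem 3 of ZYY requires a signal of order $\sigma\sqrt{s\log(N^2n)/n}$.

## 5 Discussion

Several limits remain. The lower bounds concern exact rank, and those of Theorem 2 use sub-Gaussian errors that are not always Gaussian. For i.i.d. periods, we have not determined the rate when $s$ is of order $\sqrt{vR}$ or larger. The tuning requires bounds on $\sigma$ and the design constants, and $\hat{\mathcal J}$ also requires a bound on $s$. Our test is conservative, so we do not improve ZYY's result on calibration at a nominal level.

# Supplementary Material

## S1 Key Lemmas

**Lemma S1.** *Under Assumption 2, $\mu\le K\sqrt{\ell/n}$ and $\max_u\|w_u\|_2^2\le Kn$ with probability at least $1-2N^{-2}$.*

**Lemma S2.** *Under Assumptions 1 and 2, with probability at least $1-6N^{-2}$, the conclusions of Lemma S1 hold and*
$$\max_u\|Z^\top\varepsilon_u\|_\infty+\max_{u,j}|w_j^\top\varepsilon_u|\le K\sigma\sqrt{n\ell},\qquad\|(w_u^\top\varepsilon_u)_u\|_{\rm op}\le K\sigma\sqrt{n(R+C)}.$$
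*If $e$ is exogenous and $f=0$, then $Q_uw_u$ may replace $w_u$ in the last bound.*

**Lemma S3.** *If Assumption 2(B) holds and $n\ge K(s+1)\ell$, then Assumption 3 holds with $\phi=\kappa/2$ and $\alpha=N^{-2}$.*

**Lemma S4.** *Let $\Delta_u\in\mathbb R^p$ be the error of the full pilot coefficient vector of unit $u$. On $\mathcal R$ and the event of Lemma S2, for $k=1,2$,*
$$\|\hat S_u-S_u\|_k\le Ks_u^{1/k}\lambda_S,\qquad\|\Delta_u\|_k\le K(s_u+1)^{1/k}\lambda_S .$$

Lemmas S3 and S4 are standard, and we include their proofs for completeness. In the lower bounds, $\psi(t)=\max\{-1,\min(t,1)\}$, and $\xi$ denotes independent standard normal noise.

**Lemma S5.** *Let $z$ be uniform on $\{\pm1\}^{p_0}$, let $a\in\{0,\pm1\}^{p_0}$ have $s$ nonzero entries, and put $U=a^\top z/\sqrt s$. For $0<\rho\le1/10$, let $\pi(t)=\psi(2\rho t)/2$ and $\theta=\rho\,\mathbb E\{U\pi(U)\}$. Define the law $\mathbb P_a$ of $(z,M,Y)$ by*
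$$\mathbb P_a(M=m\mid z)=\{1-m\pi(U)\}/2,\qquad Y=\theta M+\rho U+\xi .$$
*Let $\mathbb P_0$ be the product of the marginal laws of $z$ and $(M,Y)$, which does not depend on $a$.*

*Then $\rho^2/2\le\theta\le\rho^2$. Under $\mathbb P_0$, $Y$ given $(z,M)$ is $K$-sub-Gaussian with constant variance. For uniformly random $a$,*
$$\mathrm{KL}(\mathbb E_a\mathbb P_a^{\otimes n},\mathbb P_0^{\otimes n})\le(s^2/p_0)\big(e^{4n\rho^2/s}-1\big).$$

**Lemma S6.** *Under the conditions of Theorem 2(a), there are $c'=c'(\gamma)>0$, a law $\mathbb Q$, and laws $\mathbb P_{\mathcal N}$ indexed by random neighbor sets, with the following properties. Limits are as $N\to\infty$, uniformly in the other dimensions.*

*(i) $\mathbb Q\in\mathcal C_A$, with $L=0$ and $S=0$.*

*(ii) $\mathbb P_{\mathcal N}\in\mathcal C_A$ with probability $1-o(1)$. Its direct effect is $c'\sigma s\ell/n$ on the first $\lfloor R/2\rfloor$ rows and zero elsewhere.*

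*(iii) The mixture $\bar{\mathbb P}=\mathbb E\,\mathbb P_{\mathcal N}$ satisfies $\mathrm{TV}(\bar{\mathbb P},\mathbb Q)=o(1)$.*

## S2 Theoretical Proofs

We write $\mathbb E_{i-1}=\mathbb E(\cdot\mid\mathcal F_{i-1})$. In lower bounds, $K$ is absolute. It suffices to construct $K$-sub-Gaussian errors, since all outcomes can then be multiplied by $\sigma/K$.

### S2.1 Proof of Lemma S1

Let $B_i=W_iZ_i^\top-I_{N,p}$. We first show that $\mathbb E_{i-1}\langle D_i,B_i\rangle\le0$. For the sign rule this follows from (A), because
$$\langle D_i,B_i\rangle=-\sum_u\big\{\kappa^{-1}|(D_iZ_i)_u|+(D_i)_{uu}\big\}.$$
For the polar rule, $O_i^\top D_i=(D_i^\top D_i)^{1/2}$ is positive semidefinite with trace $\|D_i\|_*$. Hence (B) gives
$$\mathbb E_{i-1}\langle D_i,B_i\rangle=-\kappa^{-1}\mathbb E_{i-1}\{Z_i^\top(D_i^\top D_i)^{1/2}Z_i\}-\langle D_i,I_{N,p}\rangle\le-\|D_i\|_*+\|D_i\|_*=0.$$

Each $W_{iu}$ is either bounded by $1/\kappa$ or conditionally $(\tau/\kappa)$-sub-Gaussian, and $|(B_i)_{uj}|\le|W_{iu}|+1$. Let $\Phi_i=\sum_{u,j}\cosh\{\eta(G_i)_{uj}\}$. Since $\eta\le1$, the inequality
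$$\cosh(x+h)\le\cosh x+h\sinh x+h^2e^{|h|}\cosh x$$
yields $\mathbb E_{i-1}\Phi_i\le(1+K\eta^2)\Phi_{i-1}$. Thus $\mathbb E\Phi_n\le Np\,e^{K\ell}$. As $\Phi_n\ge e^{\eta n\mu}/2$, Markov's inequality gives $\mu\le K\sqrt{\ell/n}$ with probability at least $1-N^{-2}$.

Finally, $\mathbb E_{i-1}e^{cW_{iu}^2}\le2$, so $\mathbb P(c\|w_u\|_2^2>n+3\ell)\le N^{-3}$. A union bound completes the proof. ∎

### S2.2 Proof of Lemma S2

If $\mathbb E\exp(tT-t^2V/2)\le1$ for all real $t$, Markov's inequality gives
$$\mathbb P(|T|>x,\ V\le y)\le2e^{-x^2/(2y)}. \tag{S1}$$
By conditioning, this applies in two cases:

- $T=\sum_iH_i^\top e_i$ and $V=\sigma^2\sum_i\|H_i\|_2^2$, where $H_i$ is a function of $Z_1,\dots,Z_i$, or of all of $Z$ if $e$ is exogenous.
- Under (B), $T=\sum_iH_i^\top Z_i$ and $V=\tau^2\sum_i\|H_i\|_2^2$, where $H_i$ is $\mathcal F_{i-1}$-measurable.

Let $\mathcal E$ be the intersection of the events in Lemma S1 and Assumption 1(ii), so $\mathbb P(\mathcal E^c)\le3N^{-2}$. Fix a unit vector $a\in\mathbb R^N$ and let $\circ$ denote the entrywise product. Then
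$$\sum_ua_uw_u^\top\varepsilon_u=\sum_i(a\circ W_i)^\top e_i-\kappa^{-1}\sum_i\{O_i^\top(a\circ f_i)\}^\top Z_i,$$
where the second sum is absent under (A). On $\mathcal E$,
$$\sum_i\|a\circ W_i\|_2^2\le Kn,\qquad\sum_i\|O_i^\top(a\circ f_i)\|_2^2\le\sum_ua_u^2\sum_if_{iu}^2\le n\sigma^2 .$$
So (S1) applies to both sums with $y=K\sigma^2n$.

Let $a$ range over outer products of points in $1/4$-nets of the unit spheres of $\mathbb R^R$ and $\mathbb R^C$. There are at most $9^{R+C}$ such points, and the operator norm is at most twice the maximum over them. Since $R+C\ge\ell$, the operator norm bound fails on $\mathcal E$ with probability at most $N^{-2}$. In the exogenous case with $f=0$, the argument applies equally to $Q_uw_u$.

Each entry of $Z^\top\varepsilon_u$ and each $w_j^\top\varepsilon_u$ splits into two sums of the same types, again with $V\le K\sigma^2n$ on $\mathcal E$. A union bound over these $N(p+N)$ quantities finishes the proof. ∎

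### S2.3 Proof of Lemma S3

Let $\Xi=n^{-1}\sum_i(Z_iZ_i^\top-\mathbb E_{i-1}Z_iZ_i^\top)$ and $k=16s+d+1$. For a unit vector $a$, Bernstein's inequality for conditionally sub-exponential increments gives $\mathbb P(|a^\top\Xi a|>\kappa/16)\le2e^{-cn}$. Take a union bound over supports and $1/4$-nets. With probability at least $1-2(9p)^{2k}e^{-cn}\ge1-N^{-2}$, all principal submatrices of order at most $2k$ have norm at most $\kappa/8$.

A vector $(\beta,\delta)$ in Assumption 3, embedded as $a\in\mathbb R^p$, satisfies $\|a\|_1\le\sqrt k\|a\|_2$. Sort its entries by magnitude into blocks of size $k$. The Euclidean norms of the blocks sum to at most $\|a\|_2+\|a\|_1/\sqrt k\le2\|a\|_2$. Thus $|a^\top\Xi a|\le\kappa\|a\|_2^2/2$, and $\|Za\|_2^2/n\ge\kappa\|a\|_2^2/2$. ∎

### S2.4 Proof of Lemma S4

Let $\mathcal P'$ project onto the columns of $(X_u,M_u)$, and put $Q'=I-\mathcal P'$. On $\mathcal R$,
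$$\|\mathcal P'\varepsilon_u\|_2^2\le(d+1)\|Z^\top\varepsilon_u\|_\infty^2/(\phi n)\le K\sigma^2\ell .$$
Hence $\|M_{-u}^\top Q'\varepsilon_u\|_\infty/n\le\lambda_S/2$ for large $K_1$. Let $\delta=\hat S_u-S_u$ and $T=\operatorname{supp}(S_u)$. After profiling out the unpenalized coefficients, optimality gives
$$\|Q'M_{-u}\delta\|_2^2/n\le\lambda_S(3\|\delta_T\|_1-\|\delta_{T^c}\|_1).$$
Therefore $\|\delta\|_1\le4\sqrt{s_u}\|\delta\|_2$, and $\mathcal R$ gives $\phi\|\delta\|_2\le3\lambda_S\sqrt{s_u}$. This proves the bounds on $\hat S_u$.

Next, $Z\Delta_u=\mathcal P'\varepsilon_u+Q'M_{-u}\delta$ has squared norm at most $Kn(s_u+1)\lambda_S^2$. A second use of $\mathcal R$ bounds $\|\Delta_u\|_2$, and $\|\Delta_u\|_1\le\|\delta\|_1+\sqrt{d+1}\|\Delta_u\|_2$. ∎

### S2.5 Proof of Lemma S5

We use $\mathbb EU^2=1$, $\mathbb EU^4\le3$ and $\mathbb Ee^{tU^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. Since $\pi(U)=\rho U$ for $|U|\le5$, we have $\rho^2(1-3/25)\le\theta\le\rho^2$.

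Given $M=m$, the law of $U$ has density $1-m\pi(U)\le3/2$ with respect to its marginal law. By symmetry, $\nu=\theta m+\rho U$ then has mean zero and variance $\rho^2-\theta^2$. The density bound makes it $K$-sub-Gaussian, which proves the claim about $Y$.

Relative to the law $\mathbb P_*$ of a fair sign and an independent standard normal, $(M,Y)$ given $U$ has density $F_U(m,y)=\{1-m\pi(U)\}e^{y\nu-\nu^2/2}$. Jensen's inequality under the conditional law above gives $\mathbb E_UF_U\ge e^{-\rho^2/2}$. Also,
$$\mathbb E_*F_U^2=\mathbb E_m\big[\{1-m\pi(U)\}^2e^{\nu^2}\big]\le e^{2\theta^2+3\rho^2U^2}.$$
Thus $\Lambda_a=d\mathbb P_a/d\mathbb P_0=F_U/\mathbb E_UF_U$ satisfies
$$\mathbb E_0\Lambda_a^2-1\le e^{\rho^2/2}\,\mathbb E_U\mathbb E_*(F_U-1)^2\le e^{\rho^2/2}\big\{e^{2\rho^4}(1-6\rho^2)^{-1/2}-1\big\}\le4\rho^2 .$$

The function $\Lambda_a$ is symmetric in the signs $a_jz_j$ on the support of $a$. Its Walsh expansion is therefore
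$$\Lambda_a=\sum_{T\subseteq\operatorname{supp}(a)}h_{|T|}(M,Y)\prod_{j\in T}a_jz_j,\qquad h_0=1 .$$
Suppose the supports of $a$ and $a'$ share $t$ elements. Orthogonality and $\binom tk\le(t/s)\binom sk$ give
$$0\le\mathbb E_0\Lambda_a\Lambda_{a'}\le1+\sum_{k\ge1}\binom tk\mathbb E_0h_k^2\le1+4\rho^2t/s .$$
For independent uniform $a$ and $a'$, the count $t$ is hypergeometric. By Hoeffding's comparison, its moment generating function is at most that of $\mathrm{Bin}(s,s/p_0)$. Hence
$$\mathrm{KL}\le\log(1+\chi^2)\le\log\mathbb Ee^{4n\rho^2t/s}\le(s^2/p_0)(e^{4n\rho^2/s}-1).\qquad∎$$

### S2.6 Proof of Lemma S6

Put $\rho^2=cs\ell/n\le c$, where $c=c(\gamma)\le1/1600$ is small. Call the units in the first $\lfloor R/2\rfloor$ rows *targets* and the others the *pool*. In the pool, fix $s$ disjoint blocks of size $N_1=\lfloor N/(2s)\rfloor\ge N/(4s)$. Independently for each target $u$, let $\mathcal N_u$ contain one uniform element of each block.

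The pool treatments $z_i$ and the pool covariates are independent fair signs. Pool outcomes are standard normal. For a target, set
$$U=s^{-1/2}\sum_{j\in\mathcal N_u}z_{ij},\qquad Y_{iu}=\rho(\rho X_{iu}+\rho M_{iu}+U)+\xi_{iu},$$
so that $L_u=\rho^2$.

**Step 1: the mechanism.** We define the mechanism recursively in $i$. Let $\Pi=\Pi_{iu}$ be the posterior law of $\mathcal N_u$ given the earlier pool treatments and the earlier data of $u$. We also write $\Pi$ for expectation under this law, with $z_i$ fixed. Call $\Pi$ *diffuse* if
$$\max_j\Pi(j\in\mathcal N_u)\le h:=N^{\gamma/4}/N_1 .$$
Define
$$\zeta=\tfrac\rho2\,\psi(2\Pi U/\rho),\qquad\bar\psi=\Pi\psi(U),\qquad V=\max\big[\Pi\{U\psi(U)\}-\zeta\bar\psi,\ 1/4\big].$$
If $\Pi$ is diffuse, give $(X_{iu},M_{iu})=(x,m)\in\{\pm1\}^2$ the probability
$$\frac{1-x\zeta/\rho}4\left[1-\frac{(\rho x+\rho m+\zeta)\{\psi(U)-\bar\psi\}}V\right]. \tag{S2}$$
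Otherwise use the uniform law. The draws are conditionally independent across targets.

The first factor of (S2) is a probability law under which $\rho x+\rho m+\zeta$ has mean zero, so (S2) sums to one. That factor is at least $1/8$, and the bracket lies within $20\rho\le1/2$ of one. Each cell therefore has probability at least $1/16$.

The likelihood factorizes over targets. Consequently, under $\bar{\mathbb P}$, the posterior given all earlier data and $z_i$ is the product of the $\Pi_{iu}$. The bracket has $\Pi$-mean one. Thus the first factor is the predictive law of $(x,m)$, and the bracket is the density of the updated posterior with respect to $\Pi$.

Call $(i,u)$ *regular* if $\Pi$ is diffuse and
$$|\Pi U|\le\rho/200,\qquad\Pi\{U\psi(U)\}\ge0.3,\qquad\Pi e^{\rho^2U^2}\le3 .$$
At a regular pair, $\zeta=\Pi U$ and $V=\operatorname{Cov}_\Pi\{U,\psi(U)\}$. The updated mean of $U$ is then
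$$\zeta-(\rho x+\rho m+\zeta)=-\rho x-\rho m .$$
So, given the past and $Z_i$, the predictive law of $Y_{iu}$ has mean exactly zero. It is $K$-sub-Gaussian, because the updated mean of $e^{\rho^2U^2}$ is at most $9/2$.

**Step 2: all pairs are regular with $\bar{\mathbb P}$-probability $1-o(1)$.** Let $k=\lceil20/\gamma\rceil$. Changing one element of $\mathcal N_u$ changes $U$ by at most $2/\sqrt s$. For a fixed history, it changes the cell probabilities and the mean of $Y_{iu}$ by at most $K\rho/\sqrt s$.

The likelihood ratio of $(x,m)$ is therefore $1+\delta$, with $\mathbb E\delta=0$ and $|\delta|\le K\rho/\sqrt s$. By Hoeffding's lemma and the Gaussian moment formula, the full one-period likelihood ratio has $k$th moment at most $e^{Kk^2\rho^2/s}$. Over at most $n$ periods, the bound is $N^{Kck^2}\le N$ for small $c$.

For $j$ in a block, $N_1\Pi(j\in\mathcal N_u)$ is a ratio of two mixture densities, with and without conditioning on $j\in\mathcal N_u$. The two mixing laws can be coupled so that the sets differ in at most one element. Joint convexity of $(y,y')\mapsto y^k(y')^{1-k}$ gives
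$$\mathbb E\{N_1\Pi(j\in\mathcal N_u)\}^k\le N .$$
Hence $\Pi(j\in\mathcal N_u)>h$ has probability at most $N^{-4}$. A union bound over $(i,u,j)$ shows that all posteriors are diffuse with probability at least $1-1/N$.

Now condition on a history with $\Pi$ diffuse, and let $g$ be $\Lambda$-Lipschitz. Flipping $z_{ij}$ changes $\Pi g(U)$ by at most $2\Lambda\Pi(j\in\mathcal N_u)/\sqrt s$. Since $\sum_j\Pi(j\in\mathcal N_u)=s$, the squares of these changes sum to at most $4\Lambda^2h$. By McDiarmid's inequality, with probability at least $1-2N^{-4}$,
$$|\Pi g(U)-\mathbb Eg(U)|\le3\Lambda\sqrt{h\ell}\le6c^{-1/2}\Lambda\rho N^{-3\gamma/8}, \tag{S3}$$
where the last step uses $n\le N^{1-\gamma}$. We apply (S3) to three functions.

- For $g(t)=t$, it gives $\Pi U=o(\rho)$.
- For $g(t)=t\psi(t)$, we have $\Lambda=2$ and $\mathbb Eg(U)\ge\mathbb E|U|-1/4\ge3^{-1/2}-1/4>0.32$.
- For $g(t)=\min(e^{\rho^2t^2},N^{\gamma/4})$, we have $\Lambda\le N^{\gamma/4}\sqrt\ell$, so $\Pi g(U)\le(1-2\rho^2)^{-1/2}+o(1)\le2$.

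For small $c$, the part removed by the last truncation satisfies
$$\mathbb E(e^{\rho^2U^2}-N^{\gamma/4})_+\le N^{-k\gamma/4}\,\mathbb Ee^{(k+1)\rho^2U^2}\le2N^{-5}.$$
Its $\Pi$-mean therefore exceeds one with probability at most $2N^{-5}$. A union bound over the at most $N^2$ pairs completes this step.

**Step 3: the null law.** Let $\mathbb Q$ use the predictive laws of $\bar{\mathbb P}$, as functions of the observed history, except that $Y_{iu}$ is standard normal at an irregular pair. By Step 1, the outcomes of a period are conditionally independent and $K$-sub-Gaussian. So $\mathbb Q$ satisfies (2) with zero coefficients and sequential errors.

The two laws can be coupled to agree until the first irregular pair. Step 2 then gives (iii).

**Step 4: the design conditions.** For a law $P$ on sign vectors, let $P^j$ be its image under flipping coordinate $j$. Pairing each vector with its flip gives
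$$\mathbb E_P|a^\top Z|\ge|a_j|\{1-\mathrm{TV}(P,P^j)\}.$$
Apply this to the conditional law of $Z_i$ given any history. For a target treatment, the cell bound $1/16$ gives $1-\mathrm{TV}\ge1/4$.

For a pool treatment $j$ and a diffuse $\Pi$, flipping $z_{ij}$ changes $\zeta$, $\bar\psi$ and $V$ by at most $Kh/\sqrt s$. So every cell probability of target $u$ changes by at most
$$K\{h/\rho+\rho\,1(j\in\mathcal N_u)\}/\sqrt s .$$
Let $d_j$ be the number of targets with $j\in\mathcal N_u$. Bounding each Kullback–Leibler divergence by a chi-square divergence, the two product laws of the targets have divergence at most
$$K\{Nh^2/(\rho^2s)+d_j\rho^2/s\}\le KN^{-\gamma/2}/c+Kc\,d_j\ell/n .$$
Each $d_j$ is binomial with mean at most $2s$, so $\max_jd_j\le K(s+\ell)$ with probability $1-o(1)$. The divergence is then at most one for small $c$ and large $N$. Since $z_i$ is uniform, Pinsker's inequality gives Assumption 2(A) with $\kappa=1/4$. The same calculation, without the term $d_j$, applies to $\mathbb Q$.

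It remains to check $\mathcal R$. Under $\bar{\mathbb P}$, all treatments are independent fair signs. We may generate $X_{iu}=\operatorname{sign}(\upsilon_{iu}-\zeta/\rho)$ from independent uniform variables $\upsilon_{iu}$ on $[-1,1]$, taking $\zeta=0$ for pool units and non-diffuse posteriors. By Lemma S3, the design with $X^0_{iu}=\operatorname{sign}(\upsilon_{iu})$ satisfies $\mathcal R$ with $\phi=1/2$, with probability $1-o(1)$.

At a regular pair, $X_{iu}\ne X_{iu}^0$ requires $|\upsilon_{iu}|\le1/200$. Since $n\ge K\ell^2$, a Chernoff bound gives $\max_u\|X_u-X_u^0\|_2\le\sqrt n/5$ with probability $1-o(1)$. As $2^{-1/2}-1/5>1/2$, the event $\mathcal R$ with $\phi=1/4$ has $\bar{\mathbb P}$-probability $1-o(1)$. By (iii), the same is true under $\mathbb Q$. By Markov's inequality, $\mathbb P_{\mathcal N}(\mathcal R)\ge0.99$ with probability $1-o(1)$. This proves (i) and (ii). ∎

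### S2.7 Proof of Theorem 1

Work on $\mathcal R$ and the event of Lemma S2. Lemma S4 gives the bound on $\hat S$. Since $\|X_u^\top w_u\|_\infty\le n\mu$, we have $\|\mathcal P_uw_u\|_2\le K\mu\sqrt n$. Similarly, $\|\mathcal P_u\varepsilon_u\|_2\le K\sigma\sqrt\ell$. Therefore
$$|g_u-1|+\|M_{-u}^\top Q_uw_u\|_\infty/n\le K\mu,\qquad|w_u^\top\mathcal P_u\varepsilon_u|/n\le K\mu\lambda_S .$$
In particular $g_u\ge1/2$, because $n\ge K\ell$. Also,
$$b_u-g_uL_u=w_u^\top Q_u\varepsilon_u/n-w_u^\top Q_uM_{-u}(\hat S_u-S_u)/n .$$
Write this as $E_u+H_u$, where $E_u=w_u^\top Q_u\varepsilon_u/n$ if $\iota=0$ and $E_u=w_u^\top\varepsilon_u/n$ otherwise. Lemmas S2 and S4 give
$$\|E\|_{\rm op}\le\lambda,\qquad|H_u|\le K(s_u+\iota)\mu\lambda_S\le K\sigma(s_u+\iota)\ell/n .$$

Put $\Delta=\hat L-L$. Optimality in (3) yields
$$\|\Delta\|_F^2/4\le\lambda\|\Delta\|_*+\|H\|_F\|\Delta\|_F+\lambda(\|L\|_*-\|\hat L\|_*).$$
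We use the decomposition of Negahban & Wainwright (2011). Let $k$ count the singular values of $L$ above $\lambda$, and let $t$ be the sum of the others. Then $k\le v_q\lambda^{-q}$ and $t\le v_q\lambda^{1-q}$.

Let $\Delta''$ be $\Delta$ projected on both sides off the leading $k$ singular vectors of $L$, and put $\Delta'=\Delta-\Delta''$. Then $\|\Delta'\|_*\le\sqrt{2k}\|\Delta\|_F$ and $\|L\|_*-\|\hat L\|_*\le2t+\|\Delta'\|_*-\|\Delta''\|_*$. Hence
$$\|\Delta\|_F^2/4\le(2\lambda\sqrt{2k}+\|H\|_F)\|\Delta\|_F+2\lambda t,$$
which implies
$$\|\Delta\|_F^2\le K(v_q\lambda^{2-q}+\|H\|_F^2). \tag{S4}$$
This proves (4). With $f=0$ and the sign rule, Assumption 2 was used only to bound $\mu$, which gives the claim for deterministic designs. ∎

### S2.8 Proof of Theorem 2

It suffices to prove each of the two terms separately.

**Reduction.** We use Assouad's method. In each of the first $\lfloor R/2\rfloor$ rows, take $v$ groups of $m=\lfloor C/v\rfloor$ units, using the same columns in every row. There are $G\ge vR/3$ groups, and $N/6\le Gm\le N/2$. For $\omega\in\{0,1\}^G$, let $L$ equal $\theta\omega_g$ on group $g$ and zero elsewhere. Its rank is at most $v$.

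Suppose that the data laws for adjacent $\omega$, possibly mixed over nuisance parameters, have divergence at most $1/8$ in one direction. Their total variation distance is then at most $1/4$. For uniform $\omega$, any decoder makes at least $3G/8$ errors on average, and hence at least $G/8$ errors with probability at least $1/4$. Decoding $\hat L$ by the nearer value on each group gives
$$\mathbb P(\|\hat L-L\|_F^2\ge Gm\theta^2/32)\ge1/4 . \tag{S5}$$

**The first term.** Use independent fair signs for the design, standard normal errors, $S=0$ and $\beta=0$. These laws satisfy the design conditions of the respective classes, by Lemma S3. The divergence is $nm\theta^2/2$. Taking $\theta^2=1/(4nm)$ in (S5) gives the order $v(R+C)/n$.

**The second term in (a).** Let $L^1$ be the direct effect in Lemma S6(ii), so that $\|L^1\|_F^2\ge(N/3)(c'\sigma s\ell/n)^2$. An estimate with error below $\|L^1\|_F/2$ distinguishes $\mathbb Q$ from $\bar{\mathbb P}$. By Lemma S6, this accuracy fails with probability at least $1/2-o(1)$ under some law in $\mathcal C_A$.

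**The second term in (b).** Give the $p_0\ge N/2$ ungrouped units independent fair treatments $z$ and standard normal outcomes. For each grouped unit, draw an independent uniform $a_u$ as in Lemma S5. Conditionally on $z$, generate these units independently, from $\mathbb P_{a_u}$ if $\omega_g=1$ and from $\mathbb P_0$ otherwise. Periods are i.i.d. Take
$$\rho^2=c(s/n)\log(1+vR/s^2)\le2cs\ell/n .$$
The divergence adds over the $m$ units of a group, because they are independent given all values of $z$. Since $m/p_0\le2/(vR)$, it is at most
$$\frac{2s^2}{vR}\big\{(1+vR/s^2)^{4c}-1\big\}\le8c\le1/8 .$$
Thus (S5) holds with $\theta\ge\rho^2/2$.

It remains to verify Assumption 2(B). Let $A$ have rows $a_u$. We use two published facts.

- Let a 0–1 matrix have dimensions at most $N$ and at most $k$ ones in each row and column. With independent random signs, its expected operator norm is at most $K\sqrt{k+\ell}$. This is Theorem 3.1 of Bandeira & van Handel (2016), combined with Jensen's inequality to pass from Gaussians to signs.
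- A convex $\Lambda$-Lipschitz function of independent signs, minus its mean, is $K\Lambda$-sub-Gaussian. This is Talagrand's inequality (Vershynin 2018, Theorem 5.2.16).

The column counts of $A$ are binomial with mean at most $s$. The first fact, with Chernoff's and Markov's inequalities, gives $\|A\|_{\rm op}^2\le K(s+\ell)$ with probability at least $0.95$. Fix such an $A$.

For a vector $x$ indexed by grouped units, let $F(z)=\sum_ux_u\pi(a_u^\top z/\sqrt s)$, where the sum runs over groups with $\omega_g=1$. It has mean zero. Since $\pi(t)=(\rho t+\frac12)_+-(\rho t-\frac12)_+-\frac12$, it is a difference of two convex functions. Each has Lipschitz constant at most
$$\rho\|A\|_{\rm op}\|x\|_2/\sqrt s\le K\sqrt c\,\|x\|_2 .$$
For small $c$, the second fact shows that $F$ is $(\|x\|_2/2)$-sub-Gaussian.

Given $z$, the grouped treatments $M'$ are independent signs with variances at least $3/4$, and $\mathbb E(x^\top M'\mid z)=-F$. Hence
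$$\mathbb E(x^\top M'+y^\top z)^2\ge\tfrac34\|x\|_2^2+\tfrac12\|y\|_2^2-\mathbb EF^2\ge\tfrac12(\|x\|_2^2+\|y\|_2^2).$$
By Hoeffding's lemma and Hölder's inequality, the variance proxy of $x^\top M'+y^\top z$ is at most $\|x\|_2^2+(\|y\|_2+\|x\|_2/2)^2$. So $\tau=2$ is valid. The law thus belongs to $\mathcal C_B$ with prior probability at least $0.95$, and (S5) leaves probability at least $1/5$. ∎

### S2.9 Proof of Proposition 1

Assumption 2(A) holds with $\kappa=1$. Lemmas S2 and S4 therefore give $\max_u\|\Delta_u\|_2\le K\sigma$ with probability at least $1-\alpha-6N^{-2}$. Condition on $\mathcal F_{n/2}$ on this event. Then
$$b_u-L_u=\frac2n\sum_{i>n/2}M_{iu}(e_{iu}-h^0_{iu}-h^<_{iu}-h^>_{iu}),$$
where $h^0_{iu}=X_{iu}^\top(\hat\beta_u-\beta_u)$, $h^<_{iu}=\sum_{j<u}M_{ij}(\hat S_{uj}-S_{uj})$, and $h^>$ is the corresponding sum over $j>u$.

Each $h_{iu}$ is bounded by $K\sigma$ or is conditionally $K\sigma$-sub-Gaussian. As in Lemma S1, $\max_u\sum_ih_{iu}^2\le K\sigma^2n$ with probability at least $1-N^{-2}$.

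Reveal the treatments of each period one at a time, in increasing order for $h^0$ and $h^<$, and in decreasing order for $h^>$. Then $h_{iu}$ is known before $M_{iu}$. So (S1) applies with $T=\sum_{i,u}a_uM_{iu}h_{iu}$ and $V=\sum_{i,u}a_u^2h_{iu}^2$. The net argument of Lemma S2, applied to all four terms, gives $\|b-L\|_{\rm op}\le\lambda$. Now use (S4) with $H=0$. ∎

### S2.10 Proof of Proposition 2

We construct priors that nearly agree after Gaussian convolution, in the spirit of Cai & Low (2011). Let $\varphi$ be the standard normal density. Fix a real Schwartz function $k$ whose Fourier transform equals one on $[-1,1]$, and put $k_\Omega(y)=\Omega k(\Omega y)$.

The transform of $r=\varphi-k_\Omega*\varphi$ is $e^{-y^2/2}\{1-\hat k(y/\Omega)\}$, which vanishes on $[-\Omega,\Omega]$. Take $\Omega$ to be a large multiple of $\sqrt\ell$. The Cauchy–Schwarz inequality and Plancherel's identity give
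$$\|r\|_1\le K(\|\hat r\|_2+\|\hat r'\|_2)\le Ke^{-\Omega^2/4}\le N^{-7}.$$
For $x\in\mathbb R$, let $g=k_\Omega(\cdot-x)-k_\Omega$ and $a=\int g_+=\int g_-\le K\Omega|x|$. With $\delta_x$ denoting a point mass, define
$$\nu_0=\frac{\delta_0+g_+\,dy}{1+a},\qquad\nu_1=\frac{\delta_x+g_-\,dy}{1+a}.$$
Then $(1+a)(\nu_1-\nu_0)*\varphi=r(\cdot-x)-r$, so $\mathrm{TV}(\nu_0*\varphi,\nu_1*\varphi)\le N^{-7}$.

Put $\theta=c\sigma s/(\Gamma\sqrt{n\ell})$, and apply this construction independently with $x_{uj}=\theta t_{uj}\sqrt n/\sigma$.

- Under the first prior, $L=0$ and $S_{uj}=\sigma T_{uj}/\sqrt n$, with $T_{uj}\sim\nu_0$.
- Under the second prior, $L_u\equiv\theta$ and $S_{uj}=\sigma(T_{uj}-x_{uj})/\sqrt n$, with $T_{uj}\sim\nu_1$.

In both cases, $Y_u=\sigma M_{-u}T_u/\sqrt n+\varepsilon_u$. Each column of $M/\sqrt n$ has norm one. Changing the law of one $T_{uj}$ at a time therefore bounds the total variation between the data laws by $N^{-5}$.

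Under either prior, $\mathbb Es_u\le Kcs\le e^{-7}s$. A Chernoff bound gives $\mathbb P(\max_us_u>s)\le Ne^{-6s}\le N^{-5}$. So, for some admissible parameter, the squared error is at least $N\theta^2/4$ with probability at least $(1-3N^{-5})/2\ge2/5$. ∎

### S2.11 Proof of Theorem 3

Since $\hat\varepsilon_u=\varepsilon_u-Z\Delta_u$,
$$\tilde S_{uj}-S_{uj}=w_j^\top\varepsilon_u/n-(G_n\Delta_u)_j/n .$$
By Lemmas S2 and S4, its absolute value is at most $K\sigma\sqrt{\ell/n}+\mu\|\Delta_u\|_1\le\vartheta(s_u)$. The claims about the test and $\hat{\mathcal J}$ follow.

For the converse, apply the construction of Lemma S6 with $s-1$ neighbors, and permute the pairs $(X_u,Y_u)$ cyclically among the targets. Each direct effect becomes an interference coefficient of order $\sigma s\ell/n$, and each unit has at most $s$ neighbors. Step 4 of that proof holds with sparsity $s$ and is unaffected by the permutation. The two error probabilities therefore sum to at least $1-o(1)$.

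For the term $\sqrt{\ell/n}$, use a fair-sign design and standard normal errors. Let the only nonzero coefficient be $S_{1j}=\theta$, with $j\ne1$ uniform and $\theta^2=\ell/(2n)$. The second moment of the mixture likelihood ratio is at most
$$(\cosh\theta^2)^n+e^{n\theta^2}/(N-1)\le e^{1/8}+o(1).$$
The total variation distance is therefore below $1/2$ for large $N$. Taking the larger of the two separations completes the proof. ∎

## References

Aronow, P. M. (2012), 'A general method for detecting interference between units in randomized experiments', *Sociological Methods & Research* **41**, 3–16.

Athey, S., Eckles, D. & Imbens, G. W. (2018), 'Exact p-values for network interference', *Journal of the American Statistical Association* **113**, 230–240.

Athey, S., Imbens, G. W. & Wager, S. (2018), 'Approximate residual balancing: debiased inference of average treatment effects in high dimensions', *Journal of the Royal Statistical Society B* **80**, 597–623.

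Bandeira, A. S. & van Handel, R. (2016), 'Sharp nonasymptotic bounds on the norm of random matrices with independent entries', *Annals of Probability* **44**, 2479–2506.

Bickel, P. J., Ritov, Y. & Tsybakov, A. B. (2009), 'Simultaneous analysis of Lasso and Dantzig selector', *Annals of Statistics* **37**, 1705–1732.

Blackwell, D. (1956), 'An analog of the minimax theorem for vector payoffs', *Pacific Journal of Mathematics* **6**, 1–8.

Cai, T. T. & Guo, Z. (2017), 'Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity', *Annals of Statistics* **45**, 615–646.

Cai, T. T. & Low, M. G. (2011), 'Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional', *Annals of Statistics* **39**, 1012–1041.

Chen, Z., Li, J., Tian, K. & Zhu, Y. (2026), 'Separating oblivious and adaptive models of variable selection', arXiv:2602.16568.

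Deshpande, Y., Javanmard, A. & Mehrabi, M. (2023), 'Online debiasing for adaptively collected high-dimensional data with applications to time series analysis', *Journal of the American Statistical Association* **118**, 1126–1139.

Deshpande, Y., Mackey, L., Syrgkanis, V. & Taddy, M. (2018), 'Accurate inference for adaptive linear models', *International Conference on Machine Learning*.

Javanmard, A. & Montanari, A. (2014), 'Confidence intervals and hypothesis testing for high-dimensional regression', *Journal of Machine Learning Research* **15**, 2869–2909.

Kandiros, V., Harshaw, C. & Sävje, F. (2026), 'A design-based minimax theory for network experiments', arXiv:2608.04909.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. & Wainwright, M. J. (2021), 'Near-optimal inference in adaptive linear regression', arXiv:2107.02266.

Lee, J. D., Liu, Q., Sun, Y. & Taylor, J. E. (2017), 'Communication-efficient sparse regression', *Journal of Machine Learning Research* **18**(5), 1–30.

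Negahban, S. & Wainwright, M. J. (2011), 'Estimation of (near) low-rank matrices with noise and high-dimensional scaling', *Annals of Statistics* **39**, 1069–1097.

Spencer, J. (1977), 'Balancing games', *Journal of Combinatorial Theory B* **23**, 68–74.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Wang, X., Bastani, H., Bastani, O. & Ren, Z. (2026), 'Learning to target with network interference', arXiv:2605.27794.

Zhang, C.-H. & Zhang, S. S. (2014), 'Confidence intervals for low dimensional parameters in high dimensional linear models', *Journal of the Royal Statistical Society B* **76**, 217–242.

Zhang, W., Yang, Y. & Yao, F. (2026), 'High-dimensional detection of spatial interference effects', with Supplementary Material. Theorem statements are taken from the preprint 'Spatial interference detection in treatment effect model', arXiv:2409.04836.
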